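\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\len}{{\rm len}}
\newcommand{\per}{{\rm per}}
\newcommand{\conv}{{\rm conv}}

\title{A short proof of the linear-time TSP approximations\\
for lines and rays in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dumitrescu showed that a shortest tour and a shortest path visiting $n$
lines in the plane can be approximated in linear time within factors
$1.28$ and $1.42$, and that for $n$ rays one can achieve $1.28$ and
$2.24$. We derive all four bounds from one elementary lemma: if a curve
is rounded to a fine grid, given one small loop, and slightly enlarged,
then the convex hull of the result contains the original curve. For every
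fixed $\eps>0$, the proof gives the ratio $1+\eps$ in the first three
cases and $2(1+\eps)$ for paths visiting rays. The running time is
$O(n)$, with a very large constant that depends on $\eps$.

\medskip
\noindent\textbf{\small Keywords}:
TSP with neighborhoods, lines, rays, convex hull, homothet,
linear programming.
\end{abstract}

\section{Introduction}

An instance of the traveling salesman problem with neighborhoods,
introduced by Arkin and Hassin~\cite{AH94}, is a finite set of regions in
the plane. A curve that meets all the regions is a \emph{TSP path}, and a
closed one is a \emph{TSP tour}. The goal is to minimize the length. Here
the regions are lines or rays.

Jonsson~\cite{J02} gave a linear-time $\sqrt2$-approximation for tours of
lines. Dumitrescu~\cite{D12} obtained the four linear-time ratios in
Table~\ref{table} by optimizing over rectangles. His analysis rests on
three different inequalities for rectangles enclosing a curve, with
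constants $4/\pi$, $\sqrt2$ and $\sqrt5$, and on estimates for the loss
caused by discretizing the orientation.

Later, Antoniadis, Fleszar, Hoeksma and Schewior~\cite{AFHS19} gave a
linear-time $(1+\eps)$-approximation for tours and paths of hyperplanes
in any fixed dimension, and so for lines in the plane. They enumerate
constantly many grid shapes, and translate and scale each one by linear
programming. To show that some shape is good, they normalize the convex
hull of the optimum by John's ellipsoid, reduce its number of vertices by
a core-set theorem, enlarge it, and add a detour around a grid cell at
each remaining vertex. A shortest tour of rays is a minimum-perimeter
intersecting polygon. For that problem, approximation
schemes~\cite{DJ12,ABKS22} and an exact polynomial-time algorithm for
segments and rays~\cite{ABKS22} are known; their stated running times are
not linear.

We give a short common proof of the two theorems of~\cite{D12}, in the
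following stronger form. The algorithms are deterministic, and arithmetic
operations on real numbers have unit cost.

\begin{theorem}\label{T1}
Fix $\eps>0$. For any $n$ lines in the plane, one can find in $O(n)$ time
{\rm (i)} a TSP tour and {\rm (ii)} a TSP path, each of length at most
$1+\eps$ times the respective optimum.
\end{theorem}

\begin{theorem}\label{T2}
Fix $\eps>0$. For any $n$ rays in the plane, one can find in $O(n)$ time
{\rm (i)} a TSP tour of length at most $1+\eps$ times the optimum, and
{\rm (ii)} a TSP path of length at most $2(1+\eps)$ times the optimum.
\end{theorem}

Taking $\eps=0.12$ gives all four bounds of~\cite{D12}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|} \hline
 & Tour, \cite{D12} & Tour, here & Path, \cite{D12} & Path, here \\ \hline
Lines & $1.28$ & $1.12$ & $1.42$ & $1.12$ \\ \hline
Rays  & $1.28$ & $1.12$ & $2.24$ & $2.24$ \\ \hline
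\end{tabular}
\caption{Linear-time ratios for $\eps=0.12$. Our ratios for lines also
follow from~\cite{AFHS19}.}
\label{table}
\end{table}

Our contribution is the proof. Theorem~\ref{T1} is the planar case of the
result of~\cite{AFHS19}, and we borrow from that paper the algorithmic
scheme of translating and scaling grid shapes. The scheme was used
earlier with a single shape, the disk, by Dumitrescu and
Mitchell~\cite{DM03}. It is also standard that slightly enlarging a
convex set absorbs small errors, provided that the set contains a disk
much larger than the errors; see~\cite[Lemma~13]{AFHS19}
and~\cite[Lemma~5]{KNO26}.

The obstacle is that the hull of an optimal curve may be very thin. Both
of the last two papers deal with this by an affine normalization. We
instead \emph{put} a disk into the hull, by adding one short loop to the
curve. It then suffices to sample the curve at equal steps. No rectangle
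inequality, ellipsoid or core-set is needed, and open and closed curves
are treated together. The only theorem we quote is that of
Megiddo~\cite{M84}, also used in~\cite{D12}: a linear program with a
fixed number of variables and $N$ constraints can be solved
deterministically in $O(N)$ time.

\paragraph{Preliminaries.}
We write $\len$, $\per$ and $\conv$ for length, perimeter and convex
hull, and $o$ for the origin. Curves may cross or retrace themselves, and
polygons include their interiors. A \emph{homothet} of a set $K$ is a set
$t+\lambda K$ with $t\in\mathbb R^2$ and $\lambda\ge0$. We recall two
well-known facts.

\begin{observation}\label{O1}
A line that meets the convex hull of a curve meets the curve. A line or
ray that meets a convex polygon meets its boundary.
\end{observation}
\begin{proof}
A curve that avoids a line lies in an open half-plane bounded by it, and
so does its hull. The second claim holds because lines and rays are
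connected and unbounded.
\end{proof}

\begin{observation}\label{O2}
If a closed polygonal curve $\tau$ does not lie on a line, then
$\per(\conv(\tau))\le\len(\tau)$.
\end{observation}
\begin{proof}
The curve can be shortcut to a cycle on the vertices of $\conv(\tau)$. A
shortest such cycle has no crossing edges, since uncrossing them would
shorten it. So it uses no diagonal, and is the boundary of $\conv(\tau)$.
\end{proof}

Fix an integer $k\ge2$ such that
\[
\Bigl(1+\frac1k\Bigr)\Bigl(1+\frac{11}k\Bigr)\le1+\eps ;
\]
for $\eps=0.12$ one can take $k=101$. Let $Q$ be the square
$[-k^2,k^2]^2$. The \emph{loop} is the closed polygonal curve that goes
from $o$ to the corner $(k^2,k^2)$, counterclockwise along three sides of
$Q$, and back to $o$. Its length is $(6+2\sqrt2)k^2<9k^2$. A
\emph{template} consists of the loop followed by a polygonal curve
$p_0p_1\ldots p_{k^2}$, where
\[
p_0=o,\qquad p_i\in\mathbb Z^2,\qquad |p_i-p_{i-1}|\le k+2
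\qquad(1\le i\le k^2).
\]
There are at most $(2k+5)^{2k^2}$ templates, so they can be listed in
constant time. The convex hull of each template contains $Q$, and each
template has length at most
\[
M:=9k^2+k^2(k+2)=\Bigl(1+\frac{11}k\Bigr)k^3 .
\]

All four approximation ratios come from the next lemma.

\begin{lemma}\label{L1}
For every curve $\gamma$ of finite length $L$ there are a template
$\tau$, a vector $t$ and a number $\lambda\ge0$ such that
\[
\gamma\subseteq t+\lambda\,\conv(\tau)
\qquad\text{and}\qquad \lambda M\le(1+\eps)L .
\]
If $\gamma$ is closed, then $\tau$ can be chosen closed.
\end{lemma}
\begin{proof}
If $L=0$, take $\lambda=0$ and all $p_i=o$. Otherwise translate and scale
so that $\gamma$ starts at $o$ and $L=k^3$. For $0\le i\le k^2$, let
$p_i$ be an integer point nearest to the point of $\gamma$ at arc length
$ik$. Rounding moves each point by less than $1$ and does not move $o$.
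Hence the $p_i$ define a template $\tau$, which is closed if $\gamma$ is.

Every point $x$ of $\gamma$ is within distance $k/2+1\le k$ of some
$p_i$. Then $q=k(x-p_i)$ has norm at most $k^2$, so
$q\in Q\subseteq\conv(\tau)$. By convexity,
\[
x=\Bigl(1+\frac1k\Bigr)\,\frac{kp_i+q}{k+1}
\in\Bigl(1+\frac1k\Bigr)\conv(\tau).
\]
Take $t=o$ and $\lambda=1+1/k$. The choice of $k$ gives
$\lambda M\le(1+\eps)k^3$.
\end{proof}

\section{TSP for lines}

Both parts of Theorem~\ref{T1} are obtained by trying the templates one
by one.

\paragraph{TSP tours.}
For tours we use only the closed templates.

\medskip
\noindent{\bf Algorithm A1.}
\begin{itemize}
\item[]
For each closed template $\tau$, find a homothet $t+\lambda\,\conv(\tau)$
that meets all the input regions and has the least possible $\lambda$.
Among the resulting triples $(\tau,t,\lambda)$, keep one with the least
$\lambda$. Output the boundary of $t+\lambda\,\conv(\tau)$.
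\end{itemize}

The next lemma shows that A1 runs in $O(n)$ time. We include rays for use
in Section~\ref{sec:rays}.

\begin{lemma}\label{L2}
Let $K$ be a fixed convex polygon with $o$ in its interior. Given $n$
lines or rays, a homothet $t+\lambda K$ that meets all of them and
minimizes $\lambda$ can be found in $O(n)$ time.
\end{lemma}
\begin{proof}
Write $K=\{x: u_j\cdot x\le1,\ 1\le j\le r\}$. Then $t+\lambda K$ is
given by the inequalities $u_j\cdot(x-t)\le\lambda$; this holds for
$\lambda=0$ too, since $K$ is bounded. Write a line or ray as $\{a+sv\}$,
where $s\in\mathbb R$ for a line and $s\ge0$ for a ray. It meets
$t+\lambda K$ exactly when some such $s$ satisfies
\[
(u_j\cdot v)\,s\le\lambda+u_j\cdot(t-a)\qquad(1\le j\le r).
\]
According to the sign of the known number $u_j\cdot v$, each inequality
is an upper bound on $s$, a lower bound on $s$, or free of $s$. A ray has
the additional lower bound $0$. A suitable $s$ exists if and only if the
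inequalities free of $s$ hold and each lower bound is at most each upper
bound (Fourier--Motzkin elimination). These are $O(1)$ linear constraints
on $(t,\lambda)$.

Minimizing $\lambda\ge0$ is therefore a linear program with three
variables and $O(n)$ constraints. It is feasible (take $t=o$ and
$\lambda$ large) and bounded, and Megiddo's algorithm solves it in $O(n)$
time.
\end{proof}

By Observation~\ref{O1}, the output of A1 is a TSP tour. By
Observation~\ref{O2}, its length is at most $\lambda M$, where $\lambda$
is the value kept. Now let $\gamma$ be any TSP tour. The homothet given
by Lemma~\ref{L1} comes from a closed template, and it meets every input
region because it contains $\gamma$. Since A1 minimizes $\lambda$ over
all such homothets, $\lambda M\le(1+\eps)\,\len(\gamma)$. This proves
part~(i).

\paragraph{TSP paths.}
Algorithm A2 makes the same search over \emph{all} templates, and outputs
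the curve $t+\lambda\tau$ itself. The convex hull of this curve meets
every input line, so the curve is a TSP path by Observation~\ref{O1}. Its
length is at most $\lambda M$. As above, Lemma~\ref{L1} gives
$\lambda M\le(1+\eps)\,\len(\gamma)$ for every TSP path $\gamma$. This
proves part~(ii). \qed

\section{TSP for rays}\label{sec:rays}

Theorem~\ref{T2} needs no further algorithm.

\paragraph{TSP tours.}
Run A1 on the rays. Its analysis depends on the type of the regions only
through Lemma~\ref{L2} and the second claim of Observation~\ref{O1}, and
both cover rays. This proves part~(i).

\paragraph{TSP paths.}
Output the same tour, viewed as a path. Traversing any TSP path $\gamma$
forward and then backward gives a TSP tour of length $2\,\len(\gamma)$.
By part~(i), the output has length at most $2(1+\eps)\,\len(\gamma)$.
This proves part~(ii). \qed

\section{Final remarks}

The same proof gives the linear-time approximation scheme
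of~\cite{AFHS19} for hyperplanes in $\mathbb R^d$, with $d$ fixed. Take
$k\ge\sqrt d$, let the loop visit the corners of $[-k^2,k^2]^d$, and allow
steps of length up to $k+\sqrt d$. Then $M=k^3+O_d(k^2)$, and the proof
of Lemma~\ref{L1} applies for large $k$. A hyperplane $u\cdot x=c$ meets
$t+\lambda\tau$ exactly when
\[
\lambda\min_{x\in\tau}u\cdot x\ \le\ c-u\cdot t\ \le\
\lambda\max_{x\in\tau}u\cdot x ,
\]
and these constraints are linear in $(t,\lambda)$. So A2 applies,
restricted to closed templates when a tour is wanted.

We end with two questions that this proof does not answer.

\begin{itemize}
\item[(1)]
We solve $2^{O(\eps^{-2}\log(1/\eps))}$ linear programs as $\eps\to0$,
and already for $\eps=0.12$ their number is far too large for practical
use. The algorithms of~\cite{D12} solve only some hundreds, and remain
preferable for implementation. Is there an equally short argument that
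gives the ratio $1+\eps$ for paths of lines in time linear in $n$ and
polynomial in $1/\eps$?

\item[(2)]
A ray can meet the convex hull of an open curve and miss the curve, which
is why Theorem~\ref{T2}(ii) goes through tours. Can a ratio below $2$ be
achieved in linear time for paths of rays?
\end{itemize}

\end{document}
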